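\documentclass[10pt,a4paper]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\renewcommand{\div}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Tt}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathcal{P}^+}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1. #2}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{On a Supercritical Mean Field Optimal Control Problem:\\
Repulsion by $1/|x|$ in Two Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
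\noindent We study the optimal control of an aggregation-diffusion equation on the two-dimensional torus, when the agents repel each other through the Coulomb law $1/|x|$. The optimality conditions couple a nonlocal Hamilton-Jacobi equation with a Fokker-Planck equation. This system is supercritical: its mass, energy and cost scale like the energy of the three-dimensional Navier-Stokes equations. For a regularizing coupling, a smooth terminal cost and a smooth positive initial density, all of arbitrary size, we prove that it has a classical solution for every time horizon. We also prove that every optimal control in a natural $L^3$ class is classical. The results extend to $|x|^{-s}$ for $s$ in a universal neighborhood of $1$, and allow less singular attractive terms. The main new ingredient is that $\int\rho|R\rho|^2$, where $R$ is the Riesz transform and $\rho$ is positive, decreases along the Poisson semigroup.
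\end{abstract}

\section{Introduction}

Swarms, cell populations and clouds of charged particles are commonly described by a density $\rho$ that diffuses and interacts with itself through an even potential $W$. A planner who steers the population with a velocity field $F$ faces the dynamics
\begin{equation}\label{state}
\rho_t=\div\big((\nabla W\star\rho)\rho+F\rho\big)+\Delta\rho\quad\text{in }\Tt^d\times(0,T),\qquad \rho(0)=\rho_0,
\end{equation}
and seeks to minimize
\begin{equation}\label{cost}
\mathcal J(\rho,F)=\int_0^T\Big[\mathcal L(t,\rho(t))+\int_{\Tt^d}\frac{|F|^2}{2}\rho\,dx\Big]dt+\int_{\Tt^d}\phi_T\,\rho(T)\,dx .
\end{equation}
With $U=\delta\mathcal L/\delta\rho$ and $F=\nabla\phi$, the first order conditions \cite{ACFK} read
\begin{equation}\label{system}
\begin{cases}
-\phi_t+\frac12|\nabla\phi|^2+(\nabla W\star\rho)\cdot\nabla\phi-\nabla W\star(\rho\nabla\phi)-U(x,t,\rho)=\Delta\phi,\\[1mm]
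\rho_t=\div\big((\nabla W\star\rho)\rho+\rho\nabla\phi\big)+\Delta\rho,\\[1mm]
\phi(T)=\phi_T,\qquad\rho(0)=\rho_0 .
\end{cases}
\end{equation}

Carrillo, Pimentel and Voskanyan \cite{CPV} proved the existence of solutions when $W\in C^{1,1}$. The models behind their work include the power laws
\[
W(x)=\frac{|x|^a}{a}-\frac{|x|^b}{b},\qquad a>b>-d,
\]
for which their hypothesis requires $b\ge2$. When $b=-s$ is negative, the problem changes in nature. For $W=|x|^{-s}$ on $\Rr^d$ and $U=0$, the equations are invariant under
\[
\rho\mapsto\lambda^{d-s}\rho(\lambda x,\lambda^2t),\qquad \phi\mapsto\phi(\lambda x,\lambda^2t).
\]
This scaling multiplies the mass, the interaction energy and the cost of the control by $\lambda^{-s}$. All these quantities are therefore supercritical, and they do not prevent an optimal control from concentrating the population at small scales. For $s=1$ the deficit is that of the energy in the three-dimensional Navier-Stokes equations.

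\begin{remark}
We identify functions on $\Tt^2$ with periodic extensions of functions on $Q=[-\frac12,\frac12]^2$. In \cite{CPV} the term $\nabla W\star(\rho\nabla\phi)$ is printed with a plus sign, which plays no role in the estimates there. For even $W$, the first variation of \eqref{cost} gives the minus sign in \eqref{system}, as in \cite[Corollary 1.1]{BCGL}. Our proof uses this sign.
\end{remark}

We show that no singularity occurs for $d=2$ and $s=1$, the case of electric charges confined to a plane, nor for nearby exponents.

\begin{theorem}[Existence of classical solutions]\label{main}
There is a universal constant $\eps_0>0$ with the following property. Let $d=2$ and $|s-1|\le\eps_0$, and assume:
\begin{enumerate}
\item[\bf(A1)] The potential: $W=W_1+W_2$, with $W_1,W_2$ even and integrable. The Fourier coefficients of $W_1$ are the values of an even real function $w\in C^\infty(\Rr^2)$ such that, for some $\kappa>0$,
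\[
\lambda^{2-s}w(\lambda\xi)\to\kappa|\xi|^{s-2}\quad\text{in }C^\infty_{\rm loc}(\Rr^2\setminus\{0\})\text{ as }\lambda\to\infty.
\]
Moreover, $W_2\in H^1(\Tt^2)$ and $\Delta W_2$ is a finite measure.
\item[\bf(A2)] The coupling: for all $x,t,t'$ and all probability densities $m,m'\in L^2(\Tt^2)$,
\[
\|U(\cdot,t,m)\|_{C^2}\le K,\qquad |U(x,t,m)-U(x,t',m')|\le K\big(|t-t'|^{1/2}+\|m-m'\|_{L^2}\big).
\]
\item[\bf(A3)] The initial and terminal data: $\rho_0,\phi_T\in C^\infty(\Tt^2)$, $\rho_0>0$ and $\int\rho_0=1$.
\end{enumerate}
Then, for every $T>0$, system \eqref{system} has a classical solution $(\phi,\rho)$ with $\rho>0$. For every $\tau\in(0,T)$, this solution satisfies
\begin{equation}\label{universal}
\rho+\rho^{-1}+|\nabla\rho|+|\nabla^2\rho|+|\nabla\phi|+|\nabla^2\phi|\le C_\tau\quad\text{in }\Tt^2\times[\tau,T],
\end{equation}
where $C_\tau$ depends on $\tau$, $W$, $K$ and $\phi_T$, but not on $\rho_0$ or $T$.
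\end{theorem}

\begin{remark}
Assumption (A1) holds for $|x|^a/a+|x|^{-s}/s$ with any $a>-s$, where $|x|^0/0$ means $\log|x|$. One takes for $W_1$ the terms with nonpositive exponent, multiplied by a smooth radial cutoff equal to one near the origin. It also holds, with $s=1$, for the periodic Coulomb kernel and for the screened potential $e^{-|x|/l}/|x|$. One may multiply these by any positive constant, and add a Morse potential or any even $C^{1,1}$ function. Assumption (A2) is that of \cite{CPV}, except that $U$ may depend on time. No monotonicity of $U$ is required.
\end{remark}

We say that $U$ is \emph{variational} if there is a functional $\mathcal L$, continuous in $t$, such that
\[
\mathcal L(t,m')-\mathcal L(t,m)=\int_0^1\!\!\int U\big(x,t,m+r(m'-m)\big)(m'-m)\,dx\,dr .
\]
The next result concerns minimizers among weak solutions of \eqref{state} for which $\rho$ and $\nabla W\star\rho$ belong to $L^3$ in space and time; see Definition \ref{adm}.

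\begin{theorem}[Regularity of optimal controls]\label{optimal}
Under the assumptions of Theorem \ref{main}, let $U$ be variational. Then $\mathcal J$ attains its minimum over the admissible pairs. Every minimizer has the form $(\rho,\nabla\phi)$, where $(\phi,\rho)$ is a classical solution to \eqref{system}.
\end{theorem}

\begin{corollary}\label{rough}
Under the assumptions of Theorem \ref{optimal}, but with $\rho_0$ any probability density in $L^2(\Tt^2)$, system \eqref{system} has a solution that is classical in $\Tt^2\times(0,T]$ and satisfies $\rho(t)\rightharpoonup\rho_0$ as measures when $t\to0$.
\end{corollary}

The constant $\eps_0$ comes from a continuity argument, and we do not compute it. The remaining exponents in $(0,2)$ and the dimensions $d\ge3$ are not covered. We make no claim of uniqueness.

System \eqref{system} is a relative of the mean field games of Lasry and Lions \cite{LL}. With both endpoints prescribed, it describes the mean field Schr\"odinger problem, studied for $C^2$ potentials in \cite{BCGL}; see also \cite{HT}. Less is known for singular potentials. Chen, Wang and Wang \cite{CWW} obtain optimal controls for Newtonian attraction, with small initial data and with controls confined to a bounded set of a Sobolev space. Bertucci, Lions and Souganidis \cite{BLS} study the control of the Dyson equation, which has logarithmic repulsion in one dimension. The cost of the control in \eqref{cost} is also a large deviation rate function. In that context Hess-Childs \cite{HC} treats sub-Coulomb Riesz potentials for $d\ge3$, and identifies the cubic quantity $\int\rho|\nabla W\star\rho|^2$ as the obstacle when $s>0$. We know of no earlier regularity result for \eqref{system} with large data, $s>0$ and $d\ge2$.

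The same cubic quantity is the main difficulty here. The unknown $u=\phi+W\star\rho$ turns \eqref{system} into a mean field game with the usual adjoint structure. This is the differential form of the familiar expansion of the square in the rate function of a gradient system. The new coupling contains the first variation of $\int\rho|\nabla W\star\rho|^2$, which the energy does not control at small scales.

Sobolev estimates for mean field games can be obtained by comparing a solution with its translates, as in Graber and M\'esz\'aros \cite{GM}. That method relies on a monotone coupling, which we do not have. We show that monotonicity is recovered after averaging over all translations $\zeta$ with the weight $|\zeta|^{-3}$. Write $\Lambda=(-\Delta)^{1/2}$ and $R=\nabla\Lambda^{-1}$.

\begin{theorem}[Monotonicity along the Poisson semigroup]\label{mono}
Let $P(\rho)=\int_{\Tt^2}\rho|R\rho|^2dx$. There is a universal constant $c_0>0$ such that every smooth positive probability density on $\Tt^2$ satisfies
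\[
-\frac{d}{dy}\Big|_{y=0}P(e^{-y\Lambda}\rho)=\int_{\Tt^2}\big(\rho^2+|R\rho|^2\big)\Lambda\rho\,dx\ \ge\ c_0\int_{\Tt^2}\rho^2\Lambda\rho\,dx\ \ge\ 0 .
\]
\end{theorem}

The functional $P$ and its first variation are familiar in the theory of Riesz transforms of measures; see \cite{ENV}. We have not found Theorem \ref{mono} in that literature. Its proof writes the derivative as the integral of a cubic polynomial in the Hessian of a harmonic function of three variables. The positivity of $\rho$ confines this Hessian to a cone on which the polynomial is nonnegative. For $d=2$ and $s=1$, the resulting estimate for \eqref{system} is exactly critical. The strict bound $c_0>0$ then allows us to gain a little more regularity, and also to vary $s$.

Section \ref{outline} fixes the setting and states the main intermediate results. Section \ref{poisson} proves Theorem \ref{mono}, and Section \ref{coercivity} deduces a coercivity estimate for the coupling. Section \ref{regularity} contains the a priori estimates. The proofs of the results above are completed in Section \ref{end}.

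\section{Setting and outline of the proof}\label{outline}

From now on $d=2$. We write $\hat\rho(k)=\int\rho e^{-ik\cdot x}dx$ for $k\in2\pi\mathbb Z^2$. The set of smooth, strictly positive probability densities is denoted by $\PP$. We often use that $|\hat\rho|\le1$ for a probability density. In a space such as $L^2H^\gamma$, the first symbol refers to time. We fix the parameters
\[
0<\eps_0\le\tfrac1{44},\qquad \eps=9\eps_0,\qquad A=\Lambda^{1+\eps},\qquad \sigma=\tfrac12(1+\eps+s)\ge1+4\eps_0 .
\]
The value of $\eps_0$ is chosen in Section \ref{coercivity}. Since $\widehat W_2(k)=O(|k|^{-2})$, assumption (A1) gives
\begin{equation}\label{What}
\widehat W(k)=(\kappa+o(1))|k|^{s-2}\qquad\text{as }|k|\to\infty .
\end{equation}
In particular, convolution with $W$ gains $1-\eps_0$ derivatives in the scale $H^\gamma$, and only finitely many $\widehat W(k)$ are negative.

\begin{definition}[Classical solution]
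A classical solution to \eqref{system} is a pair of functions on $\Tt^2\times[0,T]$ that are continuous together with two derivatives in $x$ and one in $t$, and that satisfy \eqref{system} pointwise. Here $\nabla W\star\rho=W\star\nabla\rho$ and $\nabla W\star(\rho\nabla\phi)=W\star\div(\rho\nabla\phi)$.
\end{definition}

\begin{definition}[Admissible pair]\label{adm}
A pair $(\rho,F)$ is admissible if
\begin{enumerate}
\item $\rho$ is a weakly continuous curve of probability measures with $\rho(0)=\rho_0$;
\item $\rho$ and $\nabla W\star\rho$ belong to $L^3(\Tt^2\times(0,T))$, and $\int_0^T\!\int|F|^2\rho<\infty$;
\item equation \eqref{state} holds in the sense of distributions.
\end{enumerate}
\end{definition}

For the Coulomb kernel, $L^3$ is the integrability that the cost provides. Indeed, along smooth trajectories the cost controls $\int_0^TP(\rho)\,dt$, by \eqref{Jd} below with $\delta=0$. Integrating Theorem \ref{mono} along the semigroup gives $P(\rho)\ge\frac{c_0}3(\int\rho^3-1)$.

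We first change the unknown. For a density $\rho$, put $h=W\star\rho$ and
\[
g[\rho]=\tfrac12|\nabla h|^2-W\star\div(\rho\nabla h),\qquad f[\rho]=-2\Delta h+g[\rho].
\]
Then $g$ is the first variation of $\frac12\int\rho|\nabla h|^2$, and $f$ is the first variation of
\[
\mathcal N(\rho)=\int\nabla\rho\cdot\nabla h+\tfrac12\rho|\nabla h|^2 .
\]
The second equation in \eqref{system} implies
\[
h_t=\Delta h+W\star\div(\rho\nabla h)+W\star\div(\rho\nabla\phi).
\]
Hence $(\phi,\rho)$ is a classical solution to \eqref{system} if and only if $u=\phi+h$ and $\rho$ solve
\begin{equation}\label{mfg}
\begin{cases}
-u_t-\Delta u+\frac12|\nabla u|^2=f[\rho]+U(x,t,\rho),\qquad &u(T)=\phi_T+W\star\rho(T),\\
\rho_t=\Delta\rho+\div(\rho\nabla u),&\rho(0)=\rho_0
\end{cases}
\end{equation}
in the same class. The following property of $f$ replaces monotonicity.

\begin{proposition}[Coercivity of the coupling]\label{coer}
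If $\eps_0$ is a sufficiently small universal constant, $|s-1|\le\eps_0$ and {\rm(A1)} holds, then there are constants $c,C>0$, depending only on $W$, such that
\[
\int f[\rho]\,A\rho\,dx\ \ge\ c\|\rho\|_{H^\sigma}^2-C\qquad\text{for all }\rho\in\PP .
\]
\end{proposition}

We regularize \eqref{mfg} in a way that preserves this inequality. For $\delta>0$, let $J=e^{\delta\Delta}$ and consider
\begin{equation}\label{reg}
\begin{cases}
-u_t-\Delta u+\frac12|\nabla u|^2=\Phi,\qquad &u(T)=\phi_T+J\big(W\star\mu(T)\big),\\
\rho_t=\Delta\rho+\div(\rho\nabla u),&\rho(0)=\rho_0,\\
\Phi=J\big(f[\mu]+U(\cdot,t,\mu)\big),&\mu=J\rho .
\end{cases}
\end{equation}
Both couplings are bounded Lipschitz maps from the probability measures, with the $1$-Wasserstein distance, into every $C^n(\Tt^2)$, and $\Phi$ is $\frac12$-H\"older in $t$. The standard fixed point argument on $\frac12$-H\"older curves of measures therefore gives a solution \cite{LL,Car}. It satisfies $\rho>0$, and $u$, $\rho$ and all their space derivatives are $C^1$ in time.

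Let $\mathcal C(I)$ be the parabolic H\"older space $C^{2+1/6,\,1+1/12}(\Tt^2\times I)$. The symbol $C_\tau$ always denotes a constant that depends only on $\tau$, $W$, $K$ and $\phi_T$.

\begin{proposition}[A priori estimates]\label{apriori}
Under the assumptions of Theorem \ref{main}, let $(u,\rho)$ solve \eqref{reg}.
\begin{enumerate}
\item[\rm(i)] The functions $u$, $\rho$ and $1/\rho$ are bounded in $\mathcal C([0,T])$, uniformly in $\delta$.
\item[\rm(ii)] If $I\subset[\tau,T]$ is an interval of length at most one, then $\rho$, $1/\rho$ and $u-c_I$ are bounded in $\mathcal C(I)$ by $C_\tau$, for a suitable number $c_I$.
\end{enumerate}
\end{proposition}

Theorem \ref{main} follows by letting $\delta\to0$. We begin with the inequality behind Proposition \ref{coer}.

\section{Monotonicity along the Poisson semigroup}\label{poisson}

Fix $\rho\in\PP$. In this section, derivatives are taken in the three variables $(x,y)\in\Tt^2\times(0,\infty)$, and $e$ is the unit vector in the $y$ direction. Here and below, $\iint$ is the integral over this half-cylinder. Set
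\[
p=e^{-y\Lambda}\rho,\qquad H=\Lambda^{-1}(p-1)-y,\qquad M=\nabla^2H,\qquad V=\frac py .
\]
The function $H$ is harmonic and $H_y=-p$. The $3\times3$ matrix $M$ is symmetric and traceless, and it decays exponentially as $y\to\infty$. With $|M|^2=\tr M^2$, define
\[
S=\tr M^3+\tfrac12V|M|^2,\qquad D_\theta(\rho)=\iint y^{-\theta}p\,|M|^2 .
\]

\begin{proposition}\label{key}
We have
\begin{equation}\label{identity}
\frac12\int_{\Tt^2}\big(\rho^2+|R\rho|^2\big)\Lambda\rho\,dx=\iint yS .
\end{equation}
Moreover, $S\ge0$, and there is a universal constant $c_0>0$ such that
\begin{equation}\label{strict}
\iint y^{1-\theta}S\ \ge\ c_0D_\theta(\rho)\qquad\text{for all }\theta\in[0,\tfrac14].
\end{equation}
\end{proposition}

\begin{proof}
The proof has three steps.

\step1{The identity.} Since $M$ is the Hessian of a harmonic function,
\begin{equation}\label{divfree}
\div M=0,\qquad \div\big(M^2-\tfrac12|M|^2I\big)=0 .
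\end{equation}
Let $\Psi=\frac12|\nabla H|^2$, so that $\nabla\Psi=M\nabla H$. Since $Me=\nabla H_y$ and $H_y=-p$, we get
\[
\div\Big[y\big(M^2-\tfrac12|M|^2I\big)\nabla H\Big]=y\tr M^3+\nabla H_y\cdot\nabla\Psi+\tfrac12p|M|^2=yS+\div(\Psi\nabla H_y).
\]
The left-hand side has integral zero. Thus $\iint yS=\int_{y=0}\Psi H_{yy}$. At $y=0$ we have $\nabla H=(R\rho,-\rho)$ and $H_{yy}=\Lambda\rho$. This proves \eqref{identity}.

\step2{The sign of the integrand.} Extend $\rho$ periodically to $\Rr^2$ and write $Z=(x-x',y)$. Then
\begin{equation}\label{kernel}
V=\frac1{2\pi}\int_{\Rr^2}\frac{\rho(x')}{|Z|^3}\,dx',\qquad N:=M+VI=\frac3{2\pi}\int_{\Rr^2}\frac{Z\otimes Z}{|Z|^5}\rho(x')\,dx' .
\end{equation}
The first formula is the Poisson integral. For the second, recall that $(2\pi|Z|)^{-1}$ has Fourier transform $e^{-y|\xi|}/|\xi|$ in the horizontal variables. Its Hessian is integrable in these variables, and has Fourier transform $e^{-y|\xi|}B(\xi)$, where
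\begin{equation}\label{B}
B(\xi)=|\xi|^{-1}(i\xi,-|\xi|)\otimes(i\xi,-|\xi|),\qquad B(0)=0 .
\end{equation}
This is exactly the multiplier that maps $\rho$ to $M$.

Since $\rho\ge0$, formula \eqref{kernel} shows that
\begin{equation}\label{cone}
M\ge-VI,\qquad |M|\le CV,\qquad |\nabla M|+|\nabla V|\le CV/y ,
\end{equation}
with a universal constant $C$. Write the eigenvalues of $M$ in increasing order as $-l$, $\frac l2-\omega$, $\frac l2+\omega$. Then $0\le l\le V$, and
\[
|M|^2=\tfrac32l^2+2\omega^2,\qquad\tr M^3=3\det M=-\tfrac34l^3+3l\omega^2 .
\]
Therefore
\begin{equation}\label{schur}
S=\tfrac34l^2(V-l)+(3l+V)\omega^2\ \ge\ 0 .
\end{equation}
In terms of the eigenvalues of $N$, this is Schur's inequality for three nonnegative numbers.

\step3{The equality case.} By \eqref{schur}, $S$ vanishes only when $M=0$ or when $M/V$ belongs to the compact set
\[
\mathcal Z=\big\{\tfrac12(I-3\nu\otimes\nu):\ |\nu|=1\big\}.
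\]
When $M/V$ is near zero, $S\ge\frac14V|M|^2$. By homogeneity and compactness, for each $r>0$ there is $c_r>0$ such that
\begin{equation}\label{away}
S\ge c_rV|M|^2\qquad\text{wherever }\dist(M/V,\mathcal Z)\ge r/2 .
\end{equation}
To treat the remaining region, we construct a vector field whose divergence is positive there. Set
\[
E=M^2-\tfrac12|M|^2I+\tfrac12VM+\tfrac14V^2I,\qquad X=y^{2-\theta}\big(V^3e-4VEe\big).
\]
We have $y\nabla V=\nabla p-Ve=-Ne$. Also, \eqref{divfree} gives $\div E=\frac12N\nabla V$. Hence
\[
\div X=y^{1-\theta}\Big[(2-\theta)(V^3-4V\,e\cdot Ee)-3V^2\,e\cdot Ne+2V|Ne|^2+4\,Ne\cdot Ee\Big].
\]
Suppose that $M/V\in\mathcal Z$. Then $|M|^2=\frac32V^2$, so that
\[
E=(M+VI)(M-\tfrac12VI)=0,\qquad N^2=\tfrac32VN .
\]
The bracket thus equals $(2-\theta)V^3$. As it is a homogeneous cubic polynomial in $(M,V)$, there is a universal $r\in(0,1)$ such that
\[
\div X\ge y^{1-\theta}V^3\qquad\text{wherever }\dist(M/V,\mathcal Z)\le r .
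\]
In this region $|M|$ is comparable to $V$.

Let $\chi=\chi_0(M/V)$, where $0\le\chi_0\le1$ is smooth, equals one within distance $r/2$ of $\mathcal Z$, and vanishes beyond distance $r$. The function $\chi$ has compact support, because $M/V\to0$ uniformly as $y\to0$ and as $y\to\infty$. By \eqref{cone}, $|\nabla\chi|\le C/y$ and $|X|\le Cy^{2-\theta}V^3$. Consequently,
\[
\iint\chi\,y^{1-\theta}V^3\le\iint\chi\div X=-\iint\nabla\chi\cdot X\le C\iint_{\{\nabla\chi\ne0\}}y^{1-\theta}V^3\le C\iint y^{1-\theta}S .
\]
The last inequality holds because \eqref{away} applies where $\nabla\chi\neq0$. Together with \eqref{away} and $|M|\le CV$, this proves \eqref{strict}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mono}]
Since $R\Lambda\rho=\nabla_x\rho$ and $\div_xR\rho=-\Lambda\rho$,
\[
-\frac{d}{dy}\Big|_{y=0}P(e^{-y\Lambda}\rho)=\int|R\rho|^2\Lambda\rho+2\rho\,R\rho\cdot\nabla_x\rho=\int\big(|R\rho|^2+\rho^2\big)\Lambda\rho .
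\]
Next, $|M|\ge|Me|=|\nabla p|$, and
\begin{equation}\label{green}
\iint p|\nabla p|^2=\frac16\iint\Delta(p^3)=\frac12\int\rho^2\Lambda\rho .
\end{equation}
The claim follows from Proposition \ref{key} with $\theta=0$.
\end{proof}

\section{Coercivity of the coupling}\label{coercivity}

We now compare $\int g[\rho]A\rho$ with the left-hand side of \eqref{strict}. Both are cubic forms
\[
T_m(\rho)=\sum m(k_1,k_2,k_3)\,\hat\rho(k_1)\hat\rho(k_2)\hat\rho(k_3).
\]
Here $m$ is a symmetric function of polynomial growth on
\[
\Pi=\{(\xi_1,\xi_2,\xi_3)\neq0:\ \xi_1+\xi_2+\xi_3=0\},
\]
and the sum runs over the lattice points of $\Pi$. We first show, by a paraproduct decomposition, that $D_\theta$ controls such forms.

Choose a smooth function $\Omega$ on $\Pi$, homogeneous of degree zero and supported in $\{|\xi_3|\le2\min(|\xi_1|,|\xi_2|)\}$, whose three cyclic permutations add up to one. Let $\varphi$ be a smooth radial function, equal to one for $|\xi|\le1$ and to zero for $|\xi|\ge2$. Put $\psi(\xi)=\varphi(\xi)-\varphi(2\xi)$. Given $\theta\in[0,\frac14]$ and an integer $j\ge0$, define
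\[
m_j(\xi,\eta)=2^{-j(1+\theta)}\,\psi(\xi)\,(\Omega m)\big(2^j\xi,\,-2^j(\xi+\eta),\,2^j\eta\big).
\]
On the support of $m_j$ we have $\frac12\le|\xi|\le2$, $\frac16\le|\xi+\eta|\le6$ and $|\eta|\le4$. We measure its size by
\[
[m_j]=\max_{|\alpha|+|\beta|\le8}\ \sup_{\xi,\ \eta\ne0}\ |\eta|^{(|\beta|-1/2)_+}\big|\partial_\xi^\alpha\partial_\eta^\beta m_j(\xi,\eta)\big| .
\]

\begin{lemma}\label{para}
Let $m$ be continuous on $\Pi$, and smooth where no $\xi_i$ vanishes. There is a universal constant $C_1$ such that, for every $j_0\geq 0$ and $\rho\in\PP$,
\[
|T_m(\rho)|\le C_1\sup_{j\ge j_0}[m_j]\ D_\theta(\rho)+C(m,j_0).
\]
\end{lemma}

\begin{proof}
Let $\rho_j=\tilde\psi(2^{-j}D)\rho$, where $D=-i\nabla$ and $\tilde\psi\in C_c^\infty(\Rr^2\setminus\{0\})$ is radial and equals one for $\frac16\le|\xi|\le6$. Set
\[
p_j=p(\cdot,2^{-j}),\qquad d_j=\int_{2^{-j}}^{2^{1-j}}\!\!\int y^{-\theta}p|M|^2\,dx\,dy ,
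\]
so that $\sum_jd_j\le D_\theta(\rho)$. The explicit form of the Poisson kernel and the positivity of $\rho$ give
\begin{equation}\label{dom}
|\rho_j|+|\varphi(2^{-j-2}D)\rho|\le Cp_j,\qquad p_j(x)\le C(1+2^j|\zeta|)^3p_j(x+\zeta).
\end{equation}
They also show that $p(\cdot,y)$ is comparable to $p_j$ for $2^{-j}\le y\le2^{1-j}$.

If a multiplier $n$ is supported in a fixed ball, its kernel is bounded by $C\|n\|_{C^4}(1+|\zeta|)^{-4}$. By \eqref{dom} and Minkowski's inequality, $n(2^{-j}D)$ then has norm at most $C\|n\|_{C^4}$ on $L^2(p_j\,dx)$. For $y$ as above, we can write
\[
\rho_j=2^{-j}n(2^{-j}D)\,\partial_yp(\cdot,y),\qquad n(\xi)=-\tilde\psi(\xi)|\xi|^{-1}e^{2^jy|\xi|}.
\]
We apply the weighted bound, use $|\partial_yp|\le|M|$ and average in $y$. This gives
\begin{equation}\label{dj}
\|\rho_j\|_{L^3}^3\le C\int p_j\rho_j^2\le C\,2^{-j(1+\theta)}d_j .
\end{equation}

By symmetry,
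\[
T_m(\rho)=3\sum_{j\ge0}2^{j(1+\theta)}\sum_{k_1+k_2+k_3=0}m_j(2^{-j}k_1,2^{-j}k_3)\,\hat\rho_j(k_1)\hat\rho_j(k_2)\hat\rho(k_3).
\]
The terms with $j<j_0$ involve finitely many frequencies, and are bounded by $C(m,j_0)$. For $j\ge j_0$, we write
\[
m_j(\xi,\eta)=m_j(\xi,0)\varphi(\eta/4)+\sum_{i\le2}\psi(2^{-i}\eta)\big(m_j(\xi,\eta)-m_j(\xi,0)\big).
\]
By \eqref{dom}, \eqref{dj} and the weighted bound, the first term contributes
\[
2^{j(1+\theta)}\Big|\int\big(m_j(2^{-j}D,0)\rho_j\big)\,\rho_j\,\big(\varphi(2^{-j-2}D)\rho\big)\Big|\le C[m_j]\,d_j .
\]
Consider the $i$-th term of the series as a function of $(\xi,2^{-i}\eta)$. It has fixed compact support in $\Rr^4$, and $C^5$ norm at most $C2^{i/2}[m_j]$. Its Fourier transform therefore has $L^1$ norm at most $C2^{i/2}[m_j]$. Put $l=j+i$. The term vanishes on the lattice if $l<0$. Otherwise, Fourier inversion expresses its contribution as a superposition of integrals of products of translates of $\rho_j$, $\rho_j$ and $\rho_l$. By H\"older's inequality and \eqref{dj}, this contribution is at most
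\[
C[m_j]\,2^{j(1+\theta)}2^{(l-j)/2}\|\rho_j\|_{L^3}^2\|\rho_l\|_{L^3}\le C[m_j]\,2^{(l-j)/12}d_j^{2/3}d_l^{1/3}.
\]
Here we used $\frac12-\frac{1+\theta}3\ge\frac1{12}$. Summing over $l\le j+2$ and over $j$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{coer}]
Put $\theta=\eps+2(s-1)$, which lies in $[7\eps_0,11\eps_0]\subset[0,\frac14]$.

\step1{The symbols.} For an odd vector field $v$, let
\[
q[v]=-\frac16\Big(\sum_i|\xi_i|^{1+\eps}\Big)\sum_{i<j}v(\xi_i)\cdot v(\xi_j).
\]
Differentiating $\frac12\int\rho|\nabla h|^2$ in the direction $A\rho$, we find
\[
\int g[\rho]A\rho=T_{q[v]}(\rho),\qquad v(k)=k\widehat W(k).
\]
On the other hand, expanding $p$ and $M$ in Fourier series and integrating in $y$ gives $\iint y^{1-\theta}S=T_{q^*}(\rho)$. With $\ell=\sum_i|\xi_i|$ and $B_i=B(\xi_i)$ as in \eqref{B}, the symbol is
\[
q^*=\frac{\Gamma(1-\theta)}{6\,\ell^{1-\theta}}\sum_{i<j}\tr(B_iB_j)+\frac{\Gamma(2-\theta)}{\ell^{2-\theta}}\tr(B_1B_2B_3).
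\]
Let $\bar v(\xi)=\xi|\xi|^{s-2}$, with $\bar v(0)=0$. Both $q[\bar v]$ and $q^*$ are homogeneous of degree $1+\theta$.

In the limiting case $s=1$, $\eps=\theta=0$, these two symbols coincide. This is the Fourier form of \eqref{identity}, and it can be checked directly. Put $r_i=|\xi_i|$ and $\varpi=\prod_i(\ell-2r_i)$. Since $r_1r_2-\xi_1\cdot\xi_2=\frac\ell2(\ell-2r_3)$, we get
\[
q^*=\frac{\ell}{24\,r_1r_2r_3}\Big(\sum_ir_i(\ell-2r_i)^2+3\varpi\Big)=\frac\ell6\Big(1+\frac{\varpi}{2r_1r_2r_3}\Big)=q[\bar v].
\]
The last equality is the formula for the sum of the cosines of the angles of a triangle.

\step2{The choice of $\eps_0$.} Call a family of functions $n(\xi,\eta)$, supported in a fixed compact set, \emph{tame} if
\[
|\partial_\xi^\alpha\partial_\eta^\beta n|\le C_{\alpha\beta}|\eta|^{-(|\beta|-3/4)_+}\qquad\text{for all }\alpha,\beta\text{ and }\eta\neq0,
\]
uniformly over the family. Sums and products of tame families are tame. If a tame sequence tends to zero in $C^\infty_{\rm loc}(\{\eta\ne0\})$, then $[n]\to0$ along it. Indeed, for $\beta\ne0$ there is a spare factor $|\eta|^{1/4}$, and for $\beta=0$ the derivatives are equicontinuous at $\eta=0$.

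Suppose that an odd field $v$ satisfies
\begin{equation}\label{vbound}
|\partial^\beta v(\xi)|\le C_\beta|\xi|^{s-1-|\beta|}\qquad\text{for all }\beta\text{ and }\xi\ne0 .
\end{equation}
The only factors in $q[v]_0$ that are not smooth at $\eta=0$ are $|\eta|^{1+\eps}$ and $v(\eta)\cdot(v(\xi)-v(\xi+\eta))$. The derivatives of the latter are $O(|\eta|^{s-|\beta|})$, and $s\ge\frac34$. Thus $q[v]$ is continuous and $q[v]_0$ is tame, with constants that depend only on the $C_\beta$. Likewise, $q^*_0$ is a smooth function of $\xi$, $\eta$, $|\eta|$ and $B(\eta)$, so it is tame uniformly in $\theta$.

By Step 1, it follows that $[(q[\bar v]-q^*)_0]\to0$ as $\eps_0\to0$, uniformly for $|s-1|\le\eps_0$. We fix $\eps_0$ so that this quantity is at most $c_0/(2C_1)$. This choice is universal.

\step3{The singular part of the potential.} The field $v_1(\xi)=\xi w(\xi)$ satisfies \eqref{vbound}, and so do its rescalings $v_1^j=2^{j(1-s)}v_1(2^j\cdot)$, with the same constants. By (A1), $v_1^j\to\kappa\bar v$ smoothly away from the origin. Since $q[v_1]_j=q[v_1^j]_0$, Step 2 gives
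\[
\limsup_{j\to\infty}\big[(q[v_1]-\kappa^2q^*)_j\big]\le\frac{\kappa^2c_0}{2C_1}.
\]
We apply Lemma \ref{para} with a large $j_0$, and then \eqref{strict}, to obtain
\begin{equation}\label{W1}
T_{q[v_1]}(\rho)\ge\kappa^2T_{q^*}(\rho)-\kappa^2c_0D_\theta(\rho)-C\ge-C .
\end{equation}

\step4{The remainder.} Return to $v(k)=k\widehat W(k)$, and let $\vartheta>0$. We move a partial Fourier sum of $W_2$ into $W_1$, which changes $w$ only on a compact set. We may thus assume that $v_2=v-v_1$ has $\ell^2$ norm at most $\vartheta$ on the lattice. At nonzero lattice points we still have $|v|+|v_1|\le C|k|^{s-1}$, with $C$ independent of $\vartheta$. Now
\[
q[v]-q[v_1]=-\frac1{12}\Big(\sum_i|k_i|^{1+\eps}\Big)\sum_{i\ne j}v_2(k_i)\cdot(v+v_1)(k_j).
\]
Consider the triples with $\lambda\le\max_i|k_i|<2\lambda$, for a dyadic $\lambda\ge1$. Two of their entries lie in the annulus $\lambda/2\le|k|<2\lambda$. Let $e_\lambda$ be the $\ell^2$ norm of $\hat\rho$ on this annulus. The third entry lies in the ball $|k|<2\lambda$, where the $\ell^2$ norms of $\hat\rho$ and $(v+v_1)\hat\rho$ are at most $C\lambda$ and $C\lambda^s$. We use Young's inequality with $v_2\hat\rho$ in $\ell^1$ and the other two factors in $\ell^2$, and we estimate the $\ell^1$ norm by Cauchy-Schwarz. In every case, these triples contribute at most $C\vartheta\lambda^{1+\eps+s}e_\lambda^2$. Summing over $\lambda$ and using \eqref{W1}, we get
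\[
\int g[\rho]A\rho\ge-C\vartheta\|\rho\|_{H^\sigma}^2-C_\vartheta .
\]
Finally, \eqref{What} gives
\[
-2\int\Delta h\,A\rho=2\sum_k|k|^{3+\eps}\widehat W(k)|\hat\rho(k)|^2\ge c\|\rho\|_{H^\sigma}^2-C .
\]
Taking $\vartheta$ small completes the proof.
\end{proof}

\section{Sobolev and H\"older regularity}\label{regularity}

For a smooth vector field $Y$ on $\Tt^2$ and $\gamma\in\{0,\eps\}$, the integral formula for the fractional Laplacian gives
\[
\Gamma_\gamma(Y):=Y\cdot\Lambda^{1+\gamma}Y-\tfrac12\Lambda^{1+\gamma}|Y|^2=c(\gamma)\int_{\Rr^2}\frac{|Y(\cdot+\zeta)-Y|^2}{|\zeta|^{3+\gamma}}\,d\zeta ,
\]
with $c(\gamma)>0$. By periodicity, the integral over $\Rr^2$ is comparable to the integral over $Q$. In particular, $\Gamma_0(Y)\le C\Gamma_\eps(Y)$.

\begin{proof}[Proof of Proposition \ref{apriori}]
We may assume that $\tau\le1$. No constant below depends on $\delta$. Define
\[
z(t)=\int\rho\,Au\,dx,\qquad G(t)=\int\rho\,\Gamma_\eps(\nabla u)\,dx .
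\]

\step1{A differential inequality.} The two equations in \eqref{reg} give
\[
z'=\int\rho\,\big(Au_t+\Delta Au-\nabla u\cdot\nabla Au\big)=-G-\int\Phi\,A\rho .
\]
We have $\int\Phi A\rho=\int f[\mu]A\mu+\int\mu\,AU$, and $|AU|\le CK$. By Proposition \ref{coer},
\begin{equation}\label{diff}
z'+G+c\|\mu\|_{H^\sigma}^2\le C .
\end{equation}
At the terminal time, \eqref{What} gives
\begin{equation}\label{term}
z(T)=\int\rho(T)A\phi_T+\sum_k|k|^{1+\eps}\widehat W(k)|\hat\mu(k,T)|^2\ge c\|\mu(T)\|_{H^{\sigma-1}}^2-C .
\end{equation}
The constants in \eqref{diff} and \eqref{term} do not depend on $\rho_0$ or $T$.

\step2{The global subcritical estimate.} In this step, constants may depend on $\rho_0$ and $T$. Choose $C_0>0$ such that $\nu=A\rho_0+C_0\rho_0$ is positive. Then
\[
z(0)=\int u(0)\nu-C_0\int u(0)\rho_0 .
\]
For the first term, we move all derivatives in $f[\mu]$, except those in $\nabla W\star\mu$, onto $J\nu$. This gives
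\[
-\frac d{dt}\int u\nu=\int\Phi\nu-\nabla u\cdot\nabla\nu-\tfrac12|\nabla u|^2\nu\le C+C\|\mu\|_{H^{1/2}}^2 .
\]
Also, $\|u(T)\|_{L^1}\le C$. For the second term, note that $\int g[\mu]\mu=\frac32\int\mu|\nabla W\star\mu|^2\ge0$. Since only finitely many $\widehat W(k)$ are negative, we have $\int\Phi\rho\ge-C$ and $\int u(T)\rho(T)\ge-C$. Hence
\[
\int u(0)\rho_0=\int u(T)\rho(T)+\int_0^T\!\!\int\big(\tfrac12|\nabla u|^2+\Phi\big)\rho\ge-C .
\]
We conclude that $z(0)\le C+C\int_0^T\|\mu\|_{H^{1/2}}^2$. Because $|\hat\mu|\le1$ and $\sigma>\frac12$, this integral can be absorbed when we integrate \eqref{diff}. With $I=[0,T]$, we obtain
\begin{equation}\label{sub}
\int_I\big(G+\|\mu\|_{H^\sigma}^2\big)dt+\|\mu(T)\|_{H^{\sigma-1}}^2\le C .
\end{equation}

\step3{The local subcritical estimate.} Since $0<\eps<1$, the value $Au(x)$ is a constant multiple of
\[
\int_{\Rr^2}\frac{u(x+\zeta)-u(x)-\zeta\cdot\nabla u(x)}{|\zeta|^{3+\eps}}\,d\zeta=\frac1{1+\eps}\int_{\Rr^2}\frac{\zeta\cdot\big(\nabla u(x+\zeta)-\nabla u(x)\big)}{|\zeta|^{3+\eps}}\,d\zeta .
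\]
By periodicity and Cauchy-Schwarz,
\[
|Au(x)|\le C\int_Q\frac{|\nabla u(x+\zeta)-\nabla u(x)|}{|\zeta|^{2+\eps}}\,d\zeta\le C\,\Gamma_\eps(\nabla u)^{1/2}(x).
\]
Thus $z^2\le CG$, and \eqref{diff} becomes $z'\le-cz^2+C$. This Riccati inequality gives $z(t)\le C(1+1/t)$. It also gives $z\ge-C$: a sufficiently negative value would keep decreasing, contradicting \eqref{term}. We integrate \eqref{diff} once more and use \eqref{term}. It follows that \eqref{sub} holds with the constant $C_\tau$ on every interval $I\subset[\tau/4,T]$ of length at most three.

\step4{The $L^2$ norm of the density.} Let $n(t)=\|\rho(t)\|_{L^2}\ge1$. At a fixed time, let $p$ and $Y$ be the harmonic extensions of $\rho$ and $\nabla u$ to the half-cylinder. Then
\begin{align*}
(n^2)'+2\|\nabla\rho\|_{L^2}^2=-\int\nabla(\rho^2)\cdot\nabla u
&=\iint\partial_y\big(\nabla_x(p^2)\cdot Y\big)\\
&=2\iint p\,\big(\nabla_xp\cdot Y_y-p_y\div_xY\big).
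\end{align*}
Green's formula gives
\[
\iint p|\nabla Y|^2=\frac12\iint p\,\Delta|Y|^2=\int\rho\,\Gamma_0(\nabla u)\le CG.
\]
By \eqref{green} and Ladyzhenskaya's inequality, $\iint p|\nabla p|^2\le Cn\|\rho\|_{H^1}^2$. Therefore
\[
(n^2)'+2\|\nabla\rho\|_{L^2}^2\le C(Gn)^{1/2}\|\rho\|_{H^1}\le\|\nabla\rho\|_{L^2}^2+n^2+CGn .
\]
Nash's inequality $n^4\le C\|\rho\|_{H^1}^2$ now yields
\[
n'+cn^3\le C(1+G).
\]
With Step 2, this bounds $n$ on $[0,T]$. For the local bound, the function $\tilde n=n-C\int_{t_0}^t(1+G)$ satisfies $\tilde n'\le-c\tilde n_+^3$, so $\tilde n\le C(t-t_0)^{-1/2}$. Taking $t_0=t-\tau/4$ and using Step 3, we get $n\le C_\tau$ on $[\tau/2,T]$.

\step5{The coupling is subcritical.} We have bounded $\mu$ in $L^\infty L^2\cap L^2H^{1+4\eps_0}$, and hence in $L^4H^{1/2+2\eps_0}$. Put $h=W\star\mu$. Then $\Delta h$ is bounded in $L^2H^{3\eps_0}$, and $\nabla h$ is bounded in $L^4H^{1/2+\eps_0}$. In two dimensions, multiplication maps $H^{\gamma_1}\times H^{\gamma_2}$ into $H^{\gamma_1+\gamma_2-1}$ when $0<\gamma_1,\gamma_2<1$. So $|\nabla h|^2$ is bounded in $L^2H^{2\eps_0}$, and $\mu\nabla h$ is bounded in $L^2H^{3\eps_0}$. Using also the terminal bound in \eqref{sub}, we obtain
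\begin{equation}\label{start}
\|\Phi\|_{L^2(I;H^{2\eps_0})}+\|u(T)\|_{H^{1+2\eps_0}}\le C .
\end{equation}
This holds for $I=[0,T]$. It also holds, with the constant $C_\tau$, for every $I\subset[\tau/2,T]$ of length at most three.

\step6{Proof of (i).} We use the Hopf-Cole transformation for quadratic mean field games, as in \cite{CLLP}. The positive functions $a=e^{-u/2}$ and $b=\rho/a$ solve
\begin{equation}\label{HC}
-a_t-\Delta a=-\tfrac12\Phi a,\qquad b_t-\Delta b=-\tfrac12\Phi b .
\end{equation}
By \eqref{start}, $\Phi$ is bounded in $L^2L^r$ with $r=2/(1-2\eps_0)>2$. The heat kernel has $L^{r'}$ norm at most $Ct^{-1/r}$ for $t\le1$. Hence the expected integral of $|\Phi|$ along a Brownian path of duration $t\le1$ is at most $Ct^{1/2-1/r}$, for any starting point and time. The Feynman-Kac formula, with Khas'minskii's lemma for the upper bound and Jensen's inequality for the lower bound, gives
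\begin{equation}\label{FK}
C^{-1}\min b(t')\le b(x,t)\le C\max b(t')\qquad\text{for }t'<t\text{ in }I .
\end{equation}
The same holds for $a$, with time reversed. Since $u(T)$ is bounded and $b(0)=\rho_0/a(0)$, we get $C^{-1}\le a,b\le C$.

Now suppose that $\Phi$ is bounded in $L^2H^\gamma$ and $u(T)$ in $H^{1+\gamma}$, for some $\gamma\in[2\eps_0,2]$. Since $\|\Phi a\|_{H^\gamma}\le C\|\Phi\|_{H^\gamma}\|a\|_{H^{1+\gamma}}$, the energy estimate for \eqref{HC} and Gronwall's lemma bound $a$ in the algebra
\[
\mathcal X^\gamma=L^\infty H^{1+\gamma}\cap L^2H^{2+\gamma}\cap H^1H^\gamma .
\]
Then $b(0)$ is bounded in $H^{1+\gamma}$, so $b$, $\rho=ab$ and $\mu$ are bounded in $\mathcal X^\gamma$ as well. Because $H^{1+\gamma-\eps_0}$ is an algebra, $f[\mu]$ is bounded in $L^2H^{1+\gamma-2\eps_0}$. Moreover, $u(T)$ is bounded in $H^{2+\gamma-\eps_0}$ and $U$ in $L^\infty H^2$. Our supposition therefore holds with $\min(\gamma+\frac12,2)$ in place of $\gamma$. Starting from \eqref{start}, we reach $\gamma=2$ in four steps.

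Thus $\mu$ is bounded in $L^\infty H^3\cap C^{1/2}H^2$. The map $f$ sends bounded subsets of $H^3$ to bounded subsets of $H^{3/2}$, and is Lipschitz from bounded subsets of $H^2$ to $L^2$. With (A2), this bounds $\Phi$ in
\[
L^\infty H^{3/2}\cap C^{1/2}L^2\subset C^{1/12}H^{5/4}\subset C^{1/6,\,1/12}(\Tt^2\times[0,T]).
\]
Also, $u(T)$ is bounded in $H^{7/2}\subset C^{2+1/6}$. The Schauder estimates for \eqref{HC} bound first $a$, and then $b$, in $\mathcal C([0,T])$. This proves (i).

\step7{Proof of (ii).} Given $[t_1,t_2]\subset[\tau,T]$ of length at most one, we work on the larger interval
\[
I=[\,t_1-\tau/2,\ \min(t_2+1,T)\,].
\]
There, \eqref{start} and \eqref{FK} hold with the constant $C_\tau$. The parabolic Harnack inequality holds in two dimensions for potentials in $L^2L^r$ with $r>2$ \cite{AS}. It gives
\[
\max b(t_1-\tau/3)\le C_\tau\min b(t_1-\tau/4).
\]
By \eqref{FK}, $b$ is then comparable to a constant on $I\cap\{t\ge t_1-\tau/4\}$. Likewise, $a$ is comparable to a constant on $I\cap\{t\le t_2+\frac12\}$. If $I$ ends at $T$, the bound on $u(T)$ gives this on all of $I$.

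Since $\int ab=1$, we may replace $(a,b)$ by $(\lambda a,b/\lambda)$, for a suitable $\lambda>0$, so that both functions lie between $C_\tau^{-1}$ and $C_\tau$ on the common interval. This changes $u$ by a constant. The basic energy estimate then bounds $a$ and $b$ in $L^2H^1$.

We now repeat the finitely many estimates of Step 6 for $\chi a$ and $\chi b$, with cutoffs $\chi(t)$ on a decreasing sequence of intervals containing $[t_1,t_2]$. For $b$, the cutoff vanishes at the left endpoint. For $a$, it vanishes at the right endpoint, unless that endpoint is $T$; in that case we keep the endpoint and use the terminal datum. The additional sources $\chi'a$ and $\chi'b$ are controlled at each stage by the preceding one. All constants are of the form $C_\tau$, which proves (ii).
\end{proof}

\section{Proof of Theorems \ref{main} and \ref{optimal}}\label{end}

\begin{proof}[Proof of Theorem \ref{main}]
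Let $(u^\delta,\rho^\delta)$ solve \eqref{reg}. By Proposition \ref{apriori}(i), along a sequence $\delta\to0$ these functions converge uniformly, together with two space derivatives and one time derivative. The limit $(u,\rho)$ belongs to $\mathcal C([0,T])$, and $\rho>0$. In particular, $\mu^\delta\to\rho$ in $C([0,T];H^2)$, so $\Phi^\delta\to f[\rho]+U(\cdot,t,\rho)$ in $C([0,T];L^2)$. Hence $(u,\rho)$ solves \eqref{mfg}.

Since $W\in L^1$, the function $\phi=u-W\star\rho$ belongs to $\mathcal C([0,T])$, and $(\phi,\rho)$ is a classical solution to \eqref{system}. The bounds of Proposition \ref{apriori}(ii) pass to the limit and give \eqref{universal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{optimal}]
We first construct one classical minimizer, and then treat an arbitrary one.

\step1{The regularized control problem.} Consider the pairs $(\rho,v)$ in which $\rho$ is a weakly continuous curve of probability measures, $v\in L^2(d\rho\,dt)$, and
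\[
\rho_t=\Delta\rho+\div(\rho v),\qquad\rho(0)=\rho_0 .
\]
With $\mu=J\rho$ and $\mathcal W(m)=\frac12\int(W\star m)m$, define
\begin{equation}\label{Jd}
\begin{split}
\mathcal J_\delta(\rho,v)={}&\int_0^T\Big[\int\frac{|v|^2}2\rho+\mathcal N(\mu)+\mathcal L(t,\mu)\Big]dt\\
&+\mathcal W(\mu(T))-\mathcal W(\mu(0))+\int\phi_T\rho(T).
\end{split}
\end{equation}
This functional has a minimizer of the form $(\rho^\delta,\nabla u^\delta)$, where $(u^\delta,\rho^\delta)$ solves \eqref{reg}. We recall the argument of \cite[Proposition 3.1]{BC}.

The kinetic term is convex and lower semicontinuous in $(\rho,\rho v)$. The other terms are bounded, and continuous under uniform convergence of curves of measures. So a minimizer exists. Varying along segments in $(\rho,\rho v)$, we see that it also minimizes the functional in which these other terms are linearized at the minimizer. Let $u^\delta$ solve the Hamilton-Jacobi equation in \eqref{reg}, with the couplings evaluated at the minimizer. Testing the constraint with $u^\delta$ shows that the linearized functional equals $\frac12\int_0^T\!\int|v-\nabla u^\delta|^2\rho$ plus a constant. Hence $v=\nabla u^\delta$ at the minimizer.

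\step2{A classical minimizer.} For any pair as in Step 1, with $h=W\star\rho$,
\[
\frac d{dt}\mathcal W(\mu)=-\int\nabla\mu\cdot\nabla(W\star\mu)-\int\rho v\cdot J^2\nabla h .
\]
It follows that
\[
\mathcal J_\delta(\rho,v)=\int_0^T\!\!\int\Big[\frac{|v|^2}2\rho-\rho v\cdot J^2\nabla h+\frac{|J\nabla h|^2}2J\rho\Big]+\int_0^T\mathcal L(t,J\rho)+\int\phi_T\rho(T).
\]
Let $(\tilde\rho,F)$ be admissible, and put $v=F+\nabla W\star\tilde\rho$. Then $v\in L^2(\tilde\rho\,dx\,dt)$, and so $\tilde\rho v\in L^{3/2}$. Mollifications converge in $L^3$, and $\mathcal L$ is Lipschitz for the $L^1$ norm. The last formula therefore gives $\mathcal J_\delta(\tilde\rho,v)\to\mathcal J(\tilde\rho,F)$.

Now pass to the limit in the minimizers of Step 1, as in the proof of Theorem \ref{main}, and call the resulting classical solution $(\phi,\rho)$. The same formula gives $\mathcal J_\delta(\rho^\delta,\nabla u^\delta)\to\mathcal J(\rho,\nabla\phi)$. Thus $\mathcal J(\rho,\nabla\phi)\le\mathcal J(\tilde\rho,F)$ for every admissible pair.

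\step3{Every minimizer is classical.} Let $(\rho^*,F^*)$ be a minimizer. Let $\mathcal J^*$ be the cost obtained by replacing $\mathcal L$ with
\[
\mathcal L(t,m)+\tfrac12\big\|e^{\Delta}(m-\rho^*(t))\big\|_{L^2}^2 .
\]
The corresponding coupling is $U+e^{2\Delta}(m-\rho^*(t))$. By \eqref{state} and Cauchy-Schwarz, $t\mapsto e^{2\Delta}\rho^*(t)$ is $\frac12$-H\"older with values in $L^\infty$. So the new coupling satisfies (A2), with a larger $K$. By Step 2, $\mathcal J^*$ has a minimizer $(\rho,\nabla\phi)$ given by a classical solution of the modified system. Then
\[
\mathcal J^*(\rho,\nabla\phi)\le\mathcal J^*(\rho^*,F^*)=\mathcal J(\rho^*,F^*)\le\mathcal J(\rho,\nabla\phi).
\]
The penalty must vanish, so $\rho=\rho^*$. Consequently $(\phi,\rho)$ solves the original system \eqref{system}, and both $\nabla\phi$ and $F^*$ are optimal controls with density $\rho$. Their average is admissible with the same density. Strict convexity in the control gives $F^*=\nabla\phi$ almost everywhere.
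\end{proof}

\begin{proof}[Proof of Corollary \ref{rough}]
Let $(\phi^n,\rho^n)$ be the optimal solution constructed in Step 2 above for the datum $\rho_0^n=e^{\Delta/n}\rho_0$, and put $u^n=\phi^n+W\star\rho^n$. By Proposition \ref{apriori}(ii) and the terminal condition, a subsequence converges on every $\Tt^2\times[\tau,T]$ to a classical solution.

To identify the initial value, compare with the heat flow $m=e^{t\Delta}\rho_0^n$, driven by $F=-\nabla W\star m$. Its cost is at most $C+C\int_0^T\|m\|_{L^2}\|m\|_{H^1}^2dt$, which is bounded in $n$. The optimal cost equals \eqref{Jd} with $\delta=0$ and $v=\nabla u^n$. In that expression, $\mathcal N$, $\mathcal L$ and $\mathcal W$ are bounded below, and $\mathcal W(\rho_0^n)$ is bounded. Hence $\int_0^T\!\int|\nabla u^n|^2\rho^n\le C$. For every smooth $\chi$, the Fokker-Planck equation then gives
\[
\Big|\int\chi\,\big(\rho^n(t)-\rho_0^n\big)\Big|\le C_\chi\sqrt t ,
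\]
and this inequality passes to the limit.
\end{proof}

\end{document}
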